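# On the Accuracy of Tractable Moment Bounds for the Maximum of Indefinite Random Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the worst-case expected maximum of quadratic functions of $n$ random variables can be computed from means, variances and lower bounds on covariances. The quadratics may be indefinite. Accuracy is measured against the range of the objective of the exact conic program, or against the bound itself when the quadratics are nonnegative on the support. For Bernoulli variables, a polynomial-size linear program is accurate within a factor $O(n\log n)$, and the factor $n^{1-\varepsilon}$ is NP-hard to achieve. The doubly nonnegative relaxation has no finite guarantee in general. If the covariance bounds have a fixed relative slack, its worst-case factor has order exactly $(n/\log n)^{1/4}$. If the means are equal, adding triangle inequalities gives $n^{1/4}$ up to logarithmic factors, without any slack. For nonnegative variables the factor is at most four.

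## 1 Introduction

Consider quadratics $f_k(\xi)=\xi^TA_k\xi+b_k^T\xi+c_k$, $k\in[K]$, with arbitrary symmetric matrices $A_k$. Let $\Xi$ be $\{0,1\}^n$ or $\mathbb R^n_+$, with $n\ge2$, and suppose that the ambiguity set
$$\mathcal P=\{\mathbb P\text{ on }\Xi:\ \mathbb E[\tilde\xi]=\mu,\ \ \mathbb E[\tilde\xi_i^2]=\Sigma_{ii},\ \ \mathbb E[\tilde\xi_i\tilde\xi_j]\ge\Sigma_{ij}\ \text{ for all }i,j\}$$
is nonempty. Define
$$U=\sup_{\mathbb P\in\mathcal P}\mathbb E\Big[\max_k f_k(\tilde\xi)\Big],\qquad L=\inf_{\mathbb P\in\mathcal P}\mathbb E\Big[\min_k f_k(\tilde\xi)\Big],\qquad W=U-L.$$
Unluturk, Padmanabhan and Natarajan [1] express $U$ as the maximum of a completely positive program. The minimum of the same program is $L$.

A relaxation $\mathcal R$ of that program returns an interval $[L_{\mathcal R},U_{\mathcal R}]\supseteq[L,U]$, of length $W_{\mathcal R}$. We say that it has *ratio* at most $\alpha$ if $W_{\mathcal R}\le\alpha W$. This measure does not change when a constant is added to all the pieces. If the pieces are nonnegative on $\Xi$, then $L\ge0$ and it gives the multiplicative guarantee $U\le U_{\mathcal R}\le\alpha U$.

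**Motivation.** Completely positive moment models are usually solved through their doubly nonnegative (DNN) relaxation. In the Bernoulli experiments of [1], with at most ten variables, the relative error averages a few percent but exceeds 400% on one instance. That paper gives no guarantee. It is natural to ask how large the error can be, which features of the data cause it, and whether another efficient method can avoid it.

We prove the following.

(i) For Bernoulli variables and arbitrary data, a linear program of size $O(Kn^4)$ has ratio $O(n\log n)$ (Theorem 4.1). Unless P = NP, no polynomial-time method achieves $n^{1-\varepsilon}$, even for one nonnegative piece (Lemma 3.1). The DNN relaxation has infinite ratio already for $n=3$ (Section 5.1).

(ii) For Bernoulli variables whose covariance bounds have a fixed relative slack, the worst-case ratio of the DNN relaxation is $\Theta((n/\log n)^{1/4})$ (Theorems 4.2 and 5.1). This includes the case where only the means are known. The upper bound comes from a Grothendieck-type inequality with prescribed marginals.

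(iii) For Bernoulli variables with equal means and arbitrary covariance bounds, the DNN relaxation with triangle inequalities has worst-case ratio $n^{1/4}$, up to logarithmic factors (Theorems 4.3 and 5.1).

(iv) For nonnegative variables and arbitrary data, the DNN relaxation has ratio at most $4$ (Theorem 4.4).

The upper bounds hold for every $K$, and the lower bounds use $K=1$.

Section 2 reviews earlier work. Section 3 defines the relaxations and proves hardness. Section 4 proves the guarantees, Section 5 gives the extremal examples, and Section 6 concludes.

**Notations.** We write $\kappa_n=(n/\ln n)^{1/4}$ and $t^+=\max(t,0)$. The indicator vector of a set $S$ is $1_S$. For vectors $u,v$ we put $u\odot v=uv^T+vu^T$. Measures are nonnegative unless called signed, and $|\sigma|$ is the variation of a signed measure $\sigma$. All implicit constants are absolute.

## 2 Literature Review

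### 2.1 Completely Positive Moment Bounds

Completely positive moment models were introduced by Natarajan, Teo and Zheng [2], building on Burer [3]. The set $\mathcal P$ comes from [4], where the bound is computed in polynomial time if the off-diagonal entries of every $A_k$ are nonnegative. For general $A_k$, the paper [1] gives exact conic formulations and proves that exact computation is NP-hard on $\{0,1\}^n$. It also shows that a semidefinite program is exact on $\mathbb R^n$. Semidefinite relaxations for submodular quadratics on $[0,1]^n$, and their gaps, are studied in [5, 6].

### 2.2 Guarantees for Quadratic Relaxations

Measuring error against the range of the objective is standard in nonconvex quadratic programming. Nesterov [7] and Ye [8] obtain constant guarantees of this kind over the cube, and Grothendieck's inequality gives related results [9]. These roundings do not preserve prescribed means or covariance bounds.

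The closest earlier result concerns $K=1$ with only the means given. Then $W$ is the gap at $\mu$ between the concave and convex envelopes of a bilinear function. Luedtke, Namazifar and Linderoth [10] asked how this gap compares with that of the McCormick relaxation. Boland et al. [11] showed that the worst ratio is $\Theta(\sqrt n)$, using random signs for the lower bound. By (ii), adding the semidefinite constraint changes the answer to $\Theta(\kappa_n)$.

We use two classical inequalities.

* **Grothendieck's inequality**, with Krivine's bound on the constant [12]. For finitely many vectors $y_i,z_j$ of norm at most one, there are random signs $\epsilon_i,\epsilon'_j$ with $\mathbb E[\epsilon_i\epsilon'_j]=\frac12\langle y_i,z_j\rangle$.
* **Khintchine's inequality** [13]. For independent uniform signs, $\mathbb E|\sum_ia_i\epsilon_i|\ge\|a\|_2/\sqrt2$.

Lemma 4.1 below adapts the region-growing method of [14, 15, 16]. The complex product in Proposition 4.2 is a Riesz product, a known tool in proofs of Grothendieck's inequality [17].

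## 3 Conic Programming Relaxations

The *moment matrix* of a signed measure is
$$M=\begin{pmatrix}\lambda&x^T\\x&X\end{pmatrix},$$
where $\lambda$ is its mass and $x,X$ are its first and second moments. For a cone $\mathcal R$ of such matrices, let $U_{\mathcal R}$ and $L_{\mathcal R}$ be the maximum and minimum of $\sum_k(A_k\bullet X_k+b_k^Tx_k+c_k\lambda_k)$ subject to
$$\sum_k\lambda_k=1,\quad\sum_kx_k=\mu,\quad\sum_k\operatorname{diag}X_k=\operatorname{diag}\Sigma,\quad\sum_kX_k\ge\Sigma,\quad M_k\in\mathcal R\ \ (k\in[K]).\tag{R}$$

We begin with a limit on all efficient methods.

**Lemma 3.1.** *Let $\Xi=\{0,1\}^n$ and $\varepsilon>0$. It is NP-hard to approximate $U$, or $W$, within a factor $n^{1-\varepsilon}$. This holds even if $K=1$, $f_1\ge0$ on $\Xi$, and all means are $1/3$ or $2/3$.*

*Proof.* Take a graph with $m$ vertices and a maximum independent set $I$. Give each vertex $v$ two variables $\xi_v,\eta_v$, with means $1/3$ and $2/3$. Impose $\mathbb E[\tilde\xi_u\tilde\eta_v]\ge1/3$ for every ordered pair of adjacent vertices, and let all other cross-moment bounds be zero. Put $f_1=\sum_v\xi_v(1-\eta_v)$.

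The constraints say that $\xi_u\le\eta_v$ almost surely for adjacent $u,v$. Hence the vertices contributing to $f_1$ form an independent set, and $U\le|I|$. The uniform distribution on the three points
$$(\xi,\eta)=(1_I,\mathbf 1-1_I),\quad(\mathbf 1-1_I,\mathbf 1),\quad(\mathbf 0,1_I)$$
is feasible and has value $|I|/3$. Replacing $I$ by $\emptyset$ shows that $L=0$. Thus $|I|/3\le U=W\le|I|$, with $n=2m$. Approximating $|I|$ within $m^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ [18]. ∎

### 3.1 Support $\Xi=\{0,1\}^n$

Let $\mathcal C$ be the cone of moment matrices of measures on $\{0,1\}^n$. Splitting a distribution according to a maximizing or minimizing piece shows that $U_{\mathcal C}=U$ and $L_{\mathcal C}=L$.

Adjoin constant variables $\xi_\bot=0$ and $\xi_\top=1$, and put $V=[n]\cup\{\bot,\top\}$. If $\operatorname{diag}X=x$, let $d_M(i,j)$ be the value that $M$ assigns to the polynomial $\xi_i(1-\xi_j)$, for $i,j\in V$. Thus $d_M(i,j)=x_i-X_{ij}$ on $[n]^2$, $d_M(i,\bot)=x_i$ and $d_M(\top,\bot)=\lambda$. The array $d_M$ determines $M$, and
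$$d_M(i,j)-d_M(j,i)=d_M(i,\bot)-d_M(j,\bot).\tag{1}$$
We write $d_\sigma$ when $M$ is the moment matrix of $\sigma$. We consider three cones containing $\mathcal C$.

* $\mathcal D$ consists of all $M\succeq0$ with $\operatorname{diag}X=x$ that satisfy the McCormick inequalities $(x_i+x_j-\lambda)^+\le X_{ij}\le\min(x_i,x_j)$.
* $\mathcal T$ consists of all $M\in\mathcal D$ with $d_M(i,l)\le d_M(i,j)+d_M(j,l)$ for $i,j,l\in V$. The inequalities involving $\bot$ or $\top$ already follow from McCormick's.
* $\mathcal S$ consists of all $M$ whose entries are the moments of a consistent family of measures on $\{0,1\}^I$, $I\subseteq[n]$, $|I|\le4$. This is a Sherali–Adams relaxation [19].

The cone $\mathcal D$ gives the DNN relaxation of [1]. Indeed, constraints (C4)–(C6) there put $(-1,e_i,e_i)$ in the kernel of each positive semidefinite block. Nonnegativity of the block then becomes the McCormick inequalities, and (C7) forces $X_{ii}=x_i$. In all three cones, $\lambda=0$ implies $M=0$.

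The next lemma turns representations by signed measures into guarantees.

**Lemma 3.2.** *Let $\alpha>0$. Suppose that every feasible $(M_k)$ of (R) consists of the moment matrices of signed measures $\sigma_k$ on $\{0,1\}^n$ with*
$$\sum_kd_{|\sigma_k|}\le\alpha\,d_M,\qquad\text{where }M=\sum_kM_k.$$
*Then $W_{\mathcal R}\le(2\alpha+1)W$.*

*Proof.* Write $\sigma_k=\sigma_k^+-\sigma_k^-$ for the positive and negative parts. Put $\nu=\sum_k\sigma_k^-$, $e=\alpha d_M-d_\nu\ge0$ and $y_i=e(i,\bot)$. By (1), $y_i-y_j\le e(i,j)$. Since $e(i,\top)=0$, we get $0\le y_i\le y_\top$.

Let $\tau$ be the image of Lebesgue measure on $[0,y_\top)$ under $t\mapsto1_{\{i\in[n]:\,y_i>t\}}$. Then $d_\tau(i,j)=(y_i-y_j)^+\le e(i,j)$. So $\nu+\tau$ has mass $\alpha$, first moments $\alpha\mu$, and cross moments at least those of $\alpha M$.

Add $\tau$ to both $\sigma_1^+$ and $\sigma_1^-$. Now $(\sigma_k^-/\alpha)_k$ is feasible for the exact program. So is $(\sigma_k^+/(\alpha+1))_k$, because its total moment matrix is a convex combination of $M$ and the moment matrix of $(\nu+\tau)/\alpha$. The objective at $(M_k)$ is therefore $(\alpha+1)v'-\alpha v''$ with $v',v''\in[L,U]$. ∎

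### 3.2 Support $\Xi=\mathbb R^n_+$

Here $\mathcal C$ and $\mathcal D$ are the completely positive and doubly nonnegative cones of order $n+1$. We work with the conic values $U=U_{\mathcal C}$ and $L=L_{\mathcal C}$, which [1, Theorem 4.2] identifies with the moment bounds.

## 4 Proofs of the Guarantees

### 4.1 Bernoulli Variables with Arbitrary Data

Let $V$ be a set of $N\ge2$ points. Let $d\ge0$ be a nonzero array on $V^2$, possibly asymmetric, that has zero diagonal and satisfies the triangle inequality. For weights $w_{ij}>0$ define
$$\operatorname{vol}=\sum_{i,j}w_{ij}d(i,j),\qquad w(S,S')=\sum_{i\in S,\,j\in S'}w_{ij},\qquad w(S)=w(S,V\setminus S).$$
Let $\delta_S(i,j)=1_S(i)(1-1_S(j))$ and $s_B=\max_{i,j\in B}d(i,j)$. We use three elementary facts.

**(F1)** If $S$ is built from $S_1,\dots,S_m$ by unions and intersections, then $\delta_S\le\sum_l\delta_{S_l}$. Hence $w(S)\le\sum_lw(S_l)$.

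**(F2)** If $\phi(j)-\phi(i)\le d(i,j)$ for all $i,j$, then $\int w(\{\phi\le t\})\,dt=\sum_{i,j}w_{ij}(\phi(j)-\phi(i))^+\le\operatorname{vol}$.

**(F3)** Let $\Omega$ be a polyhedron of vectors $(\sigma_S)_{S\subseteq V}$. Suppose that for every $w>0$ some $\sigma\in\Omega$ has $\sum_S|\sigma_S|w(S)\le\alpha\operatorname{vol}$. Then some $\sigma\in\Omega$ has $\sum_S|\sigma_S|\delta_S\le\alpha d$.

To see (F3), note that the arrays dominating $\sum_S|\sigma_S|\delta_S$ for some $\sigma\in\Omega$ form an upward closed polyhedron in the nonnegative orthant. If $\alpha d$ lay outside it, some $w\ge0$ would separate them strictly. So would a small positive perturbation of $w$.

**Lemma 4.1.** *The set $V$ can be split recursively, $B=B^+\cup B^-$, down to singletons, so that the numbers $c_B=s_B\,w(B^+,B^-)$ satisfy*
$$\sum_B|B|\,c_B=O(N\log N)\operatorname{vol},\qquad\sum_Bc_B=O(\log^2N)\operatorname{vol}.$$

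*Proof.* Put $m_i=\operatorname{vol}/N+\sum_j(w_{ij}d(i,j)+w_{ji}d(j,i))$, so that $\sum_im_i=3\operatorname{vol}$.

If $s=s_B$ is zero, split $B$ arbitrarily. Otherwise take $a,b\in B$ with $d(a,b)=s$. The sets $\{j\in B:d(a,j)<s/2\}$ and $\{j\in B:d(j,b)<s/2\}$ are disjoint. Suppose that the first has at most $|B|/2$ points. The other case follows by reversing all pairs and exchanging $B^+$ with $B^-$.

For $0\le t<s/2$ let
$$R_t=\{j\in B:d(a,j)\le t\},\qquad c(t)=w(R_t,B\setminus R_t),\qquad v(t)=\frac{\operatorname{vol}}N+\int_0^tc.$$
A pair $(i,j)$ contributes at most $w_{ij}d(i,j)$ to $v(t)$, and contributes only if $i\in R_t$. Hence $v(t)\le\sum_{i\in R_t}m_i$. Also $\int_0^{s/2}c/v\le\ln(N+1)$. So for some $t$ the choice $B^+=R_t$ gives
$$c_B\le2\ln(N+1)\sum_{i\in R_t}m_i.$$
A point is charged only when it enters a part of size at most $|B|/2$. It is therefore charged at most $\log_2N$ times, by sets $B$ of total size at most $2N$. Both bounds follow. ∎

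**Proposition 4.1.** *Every $M\in\mathcal S$ is the moment matrix of a signed measure $\sigma$ on $\{0,1\}^n$ with $d_{|\sigma|}\le O(n\log n)\,d_M$.*

*Proof.* Assume $\lambda=1$. Put $V=[n]\cup\{\bot,\top\}$, $d=d_M$ and $x_i=d(i,\bot)$, and write $\Pr$ for the local probabilities defining $M$. The distributions on triples show that $d$ satisfies the triangle inequality.

Fix $w>0$. The *price* of an array is the infimum of $\sum_S|\sigma_S|w(S)$ over its representations $\sum_S\sigma_S\delta_S$. Price is subadditive and absolutely homogeneous. We will show that $d$ has price $O(N\log N)\operatorname{vol}$.

*Step 1: an expansion along the tree.* Take the tree of Lemma 4.1, and order $V$ as $v_1\prec\dots\prec v_N$ by placing each $B^+$ above $B^-$. Every node $C$ is then an interval. Let $T_C$ be the set of points above $C$. Choose $a_C\in C$ and define
$$h_C(j)=\big(d(a_C,j)-s_C\big)^+\,1_{T_C}(j).$$
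Writing $C^*$ for the parent of $C$, we claim that
$$d=\sum_{l<N}(x_{v_{l+1}}-x_{v_l})\,\delta_{T_{\{v_l\}}}+\sum_{C\ne V}1_C\odot(h_C-h_{C^*}).\tag{2}$$
Since $h_V=0$, the sum of $h_C-h_{C^*}$ over the nodes $C\ne V$ containing $i$ is $h_{\{i\}}$. For $i\prec j$, the second sum in (2) therefore equals $d(i,j)$ at both $(i,j)$ and $(j,i)$. The first sum equals $0$ at $(i,j)$ and $x_j-x_i$ at $(j,i)$. Both sums vanish on the diagonal. Now (2) follows from (1).

*Step 2: elementary terms.* Let $R\supseteq C$ and let $S$ be arbitrary. Put $F=(S\setminus R)\cap T_C$ and $A=R\cap T_C$. The sets $A,C,F$ are disjoint, so
$$1_C\odot1_F=\delta_{A\cup C}+\delta_{A\cup F}-\delta_A-\delta_{A\cup C\cup F}.$$
Moreover, $A\cup C=R\cap(T_C\cup C)$ and $A\cup F=(R\cup S)\cap T_C$. By (F1), the price of $1_C\odot1_F$ is at most
$$4\big(w(T_C)+w(T_C\cup C)+w(R)+w(S)\big).\tag{3}$$

*Step 3: one node.* Fix $C\ne V$. Put $a=a_C$, $b=a_{C^*}$, $s=s_{C^*}$, $\phi=d(a,\cdot)$ and $\chi=d(b,\cdot)$. Then $|\phi-\chi|\le s$. We have $T_{C^*}\subseteq T_C\subseteq T_{C^*}\cup C^*$, and $\chi\le s$ on $C^*$. Hence
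$$h_C-h_{C^*}=\psi\,1_{T_C},\qquad\psi=(\phi-s_C)^+-(\chi-s)^+.$$
This vanishes if $s=0$, so assume $s>0$. By (F2), there is $\tau\in[2s,3s]$ such that $R=\{\chi\le\tau\}$ has $s\,w(R)\le\operatorname{vol}$. Define
$$y(j)=\Pr(\xi_a=1,\xi_b=0,\xi_j=0),\qquad y'(j)=\Pr(\xi_a=0,\xi_b=1,\xi_j=0).$$
Both functions take values in $[0,s]$, and $\phi-\chi=y-y'$. The distribution on $\{a,b,i,j\}$ gives $y(j)-y(i)\le d(i,j)$, and likewise for $y'$. Thus (F2) applies to each of $\phi,\chi,y,y'$.

On $R$ we have $\phi\le4s$ and $\chi\le3s$. Off $R$ we have $\phi,\chi>s$, so $\psi=s-s_C+y-y'$. It follows that
$$\begin{aligned}\psi={}&\int_{s_C}^{4s}1_{R\setminus\{\phi\le t\}}\,dt-\int_s^{3s}1_{R\setminus\{\chi\le t\}}\,dt\\&+(s-s_C)1_{V\setminus R}+\int_0^s\big(1_{\{y'\le t\}\setminus R}-1_{\{y\le t\}\setminus R}\big)\,dt.\end{aligned}$$
In every term the removed set contains $C$, so (3) applies. The total weight of the terms is at most $9s$. Therefore $1_C\odot(h_C-h_{C^*})$ has price at most
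$$36\,s_{C^*}\big(w(T_C)+w(T_C\cup C)\big)+52\operatorname{vol}.\tag{4}$$

*Step 4: summation.* Suppose that $(i,j)$ contributes to $w(T_C)$ or $w(T_C\cup C)$. Then $i\in B^+$ and $j\in B^-$ for the node $B$ that separates them. The interval $B$ contains an endpoint of $C$ and a point outside $C$. So $C\subsetneq B$ and $s_{C^*}\le s_B$. Fewer than $2|B|$ nodes lie inside $B$, so the sum of (4) over all $C$ is $O(\sum_B|B|c_B+N\operatorname{vol})$.

If $(i,j)$ contributes to $w(T_{\{v_l\}})$, then $v_l,v_{l+1}\in B$, and $|x_{v_{l+1}}-x_{v_l}|\le s_B$ by (1). Hence the first sum in (2) has price at most $\sum_B|B|c_B$. Lemma 4.1 now gives the required price of $d$.

By (F3), there is a representation $d=\sum_S\sigma_S\delta_S$ with $\sum_S|\sigma_S|\delta_S\le O(N\log N)\,d$. Discard $S=\emptyset$ and $S=V$. Because $d(\bot,\cdot)=d(\cdot,\top)=0$, every remaining $S$ with $\sigma_S\ne0$ contains $\top$ and omits $\bot$. Thus $\sigma$ is a signed measure on $\{0,1\}^n$ with $d_\sigma=d_M$. ∎

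**Theorem 4.1.** *For $\Xi=\{0,1\}^n$, every instance satisfies $W_{\mathcal S}\le O(n\log n)\,W$.*

*Proof.* Apply Proposition 4.1 to each block, and then Lemma 3.2. ∎

### 4.2 Bernoulli Variables with Slack

We say that the data have *slack* $\theta\in(0,1]$ if
$$\Sigma_{ij}\le(1-\theta)\min(\mu_i,\mu_j)+\theta(\mu_i+\mu_j-1)^+\qquad(i\ne j).$$
Slack $1$ means that only the means matter. Requiring nonnegative correlations, with all means at most $1/2$, gives slack $1/2$.

The main tool is a Grothendieck-type inequality in which each coordinate has its own budget.

**Proposition 4.2.** *Let $x\in[0,1]^n$ and $G\succeq0$, with $|G_{ij}|\le\min(x_i,x_j)$ for all $i,j$. Then there is a finitely supported measure $\nu$ on pairs $u,v\in[-1,1]^n$, of mass $O(\kappa_n)$, such that*
$$G=\int u\odot v\,d\nu,\qquad\int(|u_i|+|v_i|)\,d\nu\le O(\kappa_n)\,x_i\quad(i\in[n]).$$

*Proof.* Indices with $x_i=0$ can be ignored. For $a\ge0$ let $I_a=\{i:2^{-a-1}<x_i\le2^{-a}\}$. Fix $a,g\ge0$ with $r=2^g\le n$, and put $q=2^{-a}$ and $p=q/r$. Let $H$ be the block of $G$ with rows $I_{a+g}$ and columns $I_a$.

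Say that a matrix of this shape has *cost* $c$ if it equals $\int uv^Td\nu$, where $u,v$ have entries in $[-1,1]$, the mass of $\nu$ is at most $cq$, and $\int|u_i|\,d\nu\le cp$ for all $i$. We give three estimates.

*(a) Every matrix with entries in $[-p,p]$ has cost $2\sqrt{n/r}$.* Divide the rows into $r$ groups of size at most $m=\lceil n/r\rceil$. On one group let $u$ consist of independent uniform signs, and let $u=0$ elsewhere.

The vectors $\mathbb E[u\,\varphi(u)]$ with $|\varphi|\le1$ form a compact convex set with support function $z\mapsto\mathbb E|z^Tu|$. By Khintchine's inequality, this set contains every vector of norm at most $1/\sqrt2$ supported on the group. So each column, restricted to the group, equals $p\sqrt{2m}\,\mathbb E[u\,v_j(u)]$ for some $|v_j|\le1$. Give each group mass $p\sqrt{2m}\le2p\sqrt{n/r}$.

*(b) $H$ has cost $2\sqrt r$.* Put $\eta_{ij}=H_{ij}/(2\sqrt{pq})$. Since $G\succeq0$ and $G_{ii}\le x_i$, Grothendieck's inequality gives signs with $\mathbb E[\epsilon_i\epsilon_j']=\eta_{ij}$. Use their distribution, with mass $2\sqrt{pq}$.

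*(c) With $t=g+1$, $H$ has cost $4\sqrt{r/t}+2t\sqrt n\,r^{-3/2}$.* Multiply all signs in (b) by a common independent uniform sign. Then $\epsilon_i$ is uniform and $\mathbb E[\epsilon'_j\mid\epsilon_i]=\eta_{ij}\epsilon_i$. Take $t$ independent copies. Let $u_i$ be the common value of $\epsilon_{i,1},\dots,\epsilon_{i,t}$ if they agree, and $0$ otherwise. Let
$$v_j=\tfrac12\operatorname{Im}\prod_{l=1}^t\big(1+\mathrm i\,\epsilon'_{j,l}/\sqrt t\big).$$
Then $|v_j|\le\sqrt e/2<1$, $\mathbb E|u_i|=1/r$, and
$$\mathbb E[u_iv_j]=\frac1{2r}\operatorname{Im}\big(1+\mathrm i\,\eta_{ij}/\sqrt t\big)^t=\frac{\sqrt t\,\eta_{ij}}{2r}(1+e_{ij}),\qquad|e_{ij}|\le t/r.$$
The error bound follows from the binomial expansion, since $t\eta_{ij}^2\le t/(4r)\le1$. With mass $4q\sqrt{r/t}$, this distribution represents $H$ up to a matrix with entries at most $pt/r$ in absolute value. Apply (a), scaled by $t/r$, to the remainder.

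Use (b) for $r\le n^{1/3}$, (c) for $n^{1/3}<r\le\sqrt{n\ln n}$, and (a) for $\sqrt{n\ln n}<r\le n$. Call the resulting cost $c_g$. Summing geometric series gives
$$\sum_gc_g=O(n^{1/6})+O(\kappa_n+\log n)+O(\kappa_n)=O(\kappa_n).$$
Extend all vectors by zeros and add the measures, halving those with $g=0$. For fixed $g$, the total mass is at most $c_g\sum_a2^{-a}=2c_g$. Each index $i$ occurs at most once as a row and once as a column, so it uses at most $4c_gx_i$ of its budget.

There remain the pairs $i\in I_{a+g}$, $j\in I_a$ with $2^g>n$. They satisfy $x_i\le1/n$ and $x_i\le2x_j/n$. For each such $i$, add an atom of mass $x_i$ with $u=e_i$, with $v_j=G_{ij}/x_i$ for these $j$, and with $v_j=0$ otherwise. These atoms have total mass at most $1$, and use at most $3x_j$ at each index $j$. ∎

**Theorem 4.2.** *For $\Xi=\{0,1\}^n$ and data with slack $\theta$, we have $W_{\mathcal D}\le O(\kappa_n/\theta)\,W$.*

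*Proof.* First omit the cross-moment bounds. Take a nonzero block $M\in\mathcal D$, scaled so that $\lambda=1$. Complementing a variable preserves $\mathcal C$ and $\mathcal D$, so we may assume $x\le\frac12\mathbf 1$. Apply Proposition 4.2 to $G=X-xx^T$, and let $\alpha=O(\kappa_n)$ bound both of its constants.

Define measures $\pi^+$ and $\pi^-$ on the cube as follows. Take $(u,v)$ from $\nu/(2\alpha)$ and a uniform sign $\epsilon$. Then take independent Bernoulli variables with mean vector
$$\tfrac14\big(|u|+|v|+\epsilon(u\pm v)\big)\in[0,1]^n.$$
The two measures have equal mass, at most $1/2$, and equal first moments, at most $x/8$. Their cross moments differ by $G_{ij}/(16\alpha)$. Since $x\le\frac12\mathbf 1$, adding a common measure completes both to distributions with mean $x$. Call their moment matrices $M^\pm$, and let $M^0$ belong to independent variables with mean $x$. Then
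$$M=M^0+16\alpha(M^+-M^-).$$
All three matrices on the right lie in $\mathcal C$ and have the same first row as $M$. Doing this in every block gives $W_{\mathcal D}\le(32\alpha+1)W_0$, where $W_0$ is the exact width without cross-moment bounds.

Restoring the bounds cannot increase $W_{\mathcal D}$. Take any exact solution of the problem without them. Mix it, with weights $\theta$ and $1-\theta$, with the comonotone distribution placed in the first block. The latter has cross moments $\min(\mu_i,\mu_j)$, so the mixture is feasible. Hence $W\ge\theta W_0$. ∎

### 4.3 Bernoulli Variables with Equal Means

We now apply Proposition 4.2 to increments along the tree of Lemma 4.1.

**Proposition 4.3.** *Let $z_\bot=0,z_1,\dots,z_n$ be vectors such that $\rho(i,j)=\|z_i-z_j\|^2$ is at most $1$ and satisfies the triangle inequality. There are $\alpha=O(\kappa_n\log^4n)$ and real numbers $(\sigma_S)_{S\subseteq[n]}$ with*
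$$\sum_S\sigma_S1_S1_S^T=(\langle z_i,z_j\rangle)_{i,j},\qquad\sum_S|\sigma_S|\le\alpha,\qquad\sum_S|\sigma_S|\delta_S\le\alpha\rho\ \text{ on }([n]\cup\{\bot\})^2.$$

*Proof.* Assume $\rho\ne0$. By (F3), it suffices to meet the first two conditions together with $\sum_S|\sigma_S|w(S)\le\alpha\operatorname{vol}$, for a given $w>0$. Replacing $w$ by $w+w^T$ loses a factor two, so let $w$ be symmetric.

Apply Lemma 4.1 to $\rho$. At each split, call one child of smallest size *light*. A leaf is its own representative, and every other node $B$ inherits the representative $a_B$ of its non-light child. There are $n$ light nodes. Each point lies in at most $\ell/2$ of them, where $\ell=2\log_2(n+1)$.

For light $C$, put $\Delta_C=z_{a_C}-z_{a_{C^*}}$ and $x_C=s_{C^*}$. The identity
$$2\langle z_a-z_b,z_i-z_j\rangle=\rho(a,j)-\rho(b,j)+\rho(b,i)-\rho(a,i)$$
and the triangle inequality give $|\langle\Delta_C,\Delta_{C'}\rangle|\le\min(x_C,x_{C'})$. Let $\nu$ be the measure that Proposition 4.2 provides for this Gram matrix.

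We have $z_i=\sum_C(1_C(i)-1_C(\bot))\Delta_C$. Hence the Gram matrix of the $z_i$ equals $\int\phi_u\odot\phi_v\,d\nu$, where
$$\phi_u(i)=\sum_Cu_C\big(1_C(i)-1_C(\bot)\big)\in[-\ell,\ell].$$
Write $\phi_u=\int_{-\ell}^\ell\operatorname{sgn}(t)1_{A_t}\,dt$, with $A_t=\{\phi_u>t\}$ for $t>0$ and $A_t=\{\phi_u<t\}$ for $t<0$. These sets omit $\bot$, and $\int w(A_t)\,dt\le\sum_C|u_C|w(C)$. Expand $\phi_v$ in the same way. With $[S]=1_S1_S^T$, use
$$1_A\odot1_{A'}=[A\cup A']+[A\cap A']-[A\setminus A']-[A'\setminus A].$$
By symmetry of $w$, each of the four sets $S$ on the right has $w(S)\le w(A)+w(A')$. The resulting $\sigma$ satisfies
$$\sum_S|\sigma_S|=O(\ell^2\kappa_n),\qquad\sum_S|\sigma_S|w(S)=O(\ell\kappa_n)\sum_Cx_Cw(C).$$
A pair separated at $B$ crosses at most $\ell$ light nodes, each with $x_C\le s_B$. Thus $\sum_Cx_Cw(C)\le\ell\sum_Bc_B=O(\log^3n)\operatorname{vol}$. ∎

**Theorem 4.3.** *For $\Xi=\{0,1\}^n$ and $\mu_1=\dots=\mu_n$, we have $W_{\mathcal T}\le O(\kappa_n\log^4n)\,W$.*

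*Proof.* Complementing all variables preserves the form of the problem, so assume that the common mean is at most $1/2$. For each nonzero block, apply Proposition 4.3 to Gram vectors of $X_k/\lambda_k$. Their squared distances are $(d_{M_k}(i,j)+d_{M_k}(j,i))/\lambda_k$. Add an atom at $\mathbf 0$ to make the mass one, and multiply by $\lambda_k$. This gives a signed measure $\sigma_k$ with moment matrix $M_k$ and total variation at most $(2\alpha+1)\lambda_k$.

Put $e=\sum_kd_{|\sigma_k|}$ and $M=\sum_kM_k$. Equal means make $d_M$ symmetric on $[n]^2$, so $e\le2\alpha d_M$ there. Also $e(i,\bot)\le\alpha d_M(i,\bot)$ for $i\in[n]$. For $j\ne\top$ we have $e(\top,j)\le2\alpha+1$ and $d_M(\top,j)\ge1/2$. All other entries of $e$ vanish. Thus $e\le(4\alpha+2)d_M$, and Lemma 3.2 applies. ∎

### 4.4 Nonnegative Variables

**Theorem 4.4.** *For $\Xi=\mathbb R^n_+$, every instance satisfies $U_{\mathcal D}\le U+\frac32W$ and $L_{\mathcal D}\ge L-\frac32W$. Hence $W_{\mathcal D}\le4W$. If all pieces are nonnegative on $\Xi$, then $U_{\mathcal D}\le\frac52U$.*

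*Proof.* Take $M\in\mathcal D$. Its Schur complement $G=X-xx^T/\lambda$ is positive semidefinite; if $\lambda=0$, take $G=X$. The matrix $M-(0\oplus G)$ is completely positive, of rank at most one.

Write $G_{ij}=\sqrt{G_{ii}G_{jj}}\,r_{ij}$ with $(r_{ij})$ a correlation matrix. Let $\gamma$ be a centered Gaussian vector with that covariance, and define
$$r'_{ij}=\frac{\mathbb E[(1+\gamma_i)^2(1+\gamma_j)^2]}{10}=\frac{2+2r_{ij}+r_{ij}^2}5,\qquad r''_{ij}=\frac12+\frac{\mathbb E[\gamma_i^2\gamma_j^2]}6=\frac{2+r_{ij}^2}3.$$
Both matrices are completely positive, with unit diagonal. Entrywise,
$$5(r'-r)=3(r''-r)=(1-r)(2-r)\ge0,\qquad r=\tfrac52r'-\tfrac32r''.$$
Replacing $r$ by $r'$, or by $r''$, in $G$ therefore makes $M$ completely positive. It preserves the first row and the diagonal, and lowers no cross moment. Doing so in every block writes each relaxed objective value as $\frac52v'-\frac32v''$ with $v',v''\in[L,U]$. ∎

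## 5 Extremal Examples

### 5.1 Failure without Slack

Let $\Xi=\{0,1\}^3$, $\mu=(\frac14,\frac12,\frac34)$, $\Sigma_{12}=\frac14$, $\Sigma_{23}=\frac12$ and $\Sigma_{13}=0$. Take $K=1$ and $f_1=\xi_1(1-\xi_3)$. Every feasible distribution has $\xi_1\le\xi_2\le\xi_3$, so $U=L=0$.

Now set $X_{12}=\frac14$, $X_{23}=\frac12$ and $X_{13}=\frac3{16}$. The McCormick inequalities hold, and
$$X-\mu\mu^T=\frac1{16}\begin{pmatrix}3&2&0\\2&4&2\\0&2&3\end{pmatrix}\succ0.$$
Hence $U_{\mathcal D}\ge1/16$, and the DNN relaxation has no finite ratio.

### 5.2 Sharpness of the Fourth Root

**Theorem 5.1.** *For all large $n$ there are Bernoulli instances with $K=1$ and $W>0$ such that:*

*(i) all cross-moment bounds are zero, and $W_{\mathcal D}\ge\Omega(\kappa_n)\,W$;*

*(ii) all means are $1/2$, and $W_{\mathcal T}\ge\Omega(\kappa_n)\,W$.*

*Proof.* For an integer $r\ge3$, put
$$m=\lceil r^2/\ln r\rceil\le r^2,\qquad p=\frac1{2r+1},\qquad t=\sqrt{2r\ln r}.$$
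Let $Y\in\{\pm1\}^{m\times r}$ be uniformly random, with rows $Y_i$. For fixed $\epsilon\in\{\pm1\}^r$ and $\beta=t/r$,
$$\mathbb E\exp\big(\beta(|Y_i\epsilon|-t)^+\big)\le1+2e^{\beta^2r/2-\beta t}=1+2/r.$$
Multiply over $i$ and sum over $\epsilon$. Since $2^r(1+2/r)^m\le e^{3r}$, we can fix $Y$ such that
$$\sum_i(|Y_i\epsilon|-t)^+\le3r^2/t\le\tfrac92tpm\qquad\text{for every }\epsilon.$$

*(i)* Use variables $\xi_1,\dots,\xi_m$ with mean $p$ and $\eta_1,\dots,\eta_r$ with mean $1/2$. Put
$$f_1=\sum_{i,j}Y_{ij}\,\xi_i(2\eta_j-1).$$
Then $|f_1|\le t\sum_i\xi_i+\frac92tpm$ on the cube. Therefore
$$\mathbb E|f_1|\le\tfrac{11}2tpm\qquad\text{whenever }\mathbb E[\tilde\xi_i]\le p\text{ for all }i,\tag{5}$$
and $W\le11tpm$.

Take orthonormal vectors $e_0,e_1,\dots,e_r,e_*$. Associate with the constant $1$, with $\eta_j$ and with $\xi_i$, respectively, the vectors
$$e_0,\qquad\tfrac12(e_0+e_j),\qquad p\Big(e_0\pm\sum_jY_{ij}e_j+\sqrt r\,e_*\Big).$$
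Their Gram matrices $M^\pm$ have the required first row and diagonal. The cross moments equal $1/4$ between two $\eta$'s, lie in $[0,p]$ between two $\xi$'s, and equal $p(1\pm Y_{ij})/2$ between $\xi_i$ and $\eta_j$. Thus $M^\pm\in\mathcal D$, with objective values $\pm pmr$. The ratio is at least $2r/(11t)=\Omega(\sqrt{r/\ln r})$.

*(ii)* Let $M^0$ be the moment matrix of independent variables with the same means. Then $\frac14M^\pm+\frac34M^0$ has objective value $\pm pmr/4$. Let $\rho$ be its squared distances on the $m+r$ variables and $\bot$. Distances between distinct members of $\{\bot,\xi_1,\dots,\xi_m\}$ lie in $[p,2p]$. All other distances between distinct points lie in $[\frac12-\frac p4,\frac12+\frac p4]$. Hence $\rho$ satisfies the triangle inequality.

Introduce a variable $\zeta_a$ with mean $1/2$ for each of these $m+r+1$ points $a$. Require $\mathbb E[\tilde\zeta_\bot\tilde\zeta_a]\ge(1-p)/2$ when $a$ is one of the $\xi_i$, and let the other bounds be zero. In $f_1$, replace each old variable $a$ by $|\zeta_a-\zeta_\bot|$. The result is quadratic, because on the cube
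$$|\zeta_a-\zeta_\bot|\,|\zeta_b-\zeta_\bot|=(\zeta_a-\zeta_\bot)(\zeta_b-\zeta_\bot),$$
also when $a=b$. The constraints imply the hypothesis of (5), so again $W\le11tpm$.

Assign the second moments $X_{ab}=(1-\rho(a,b))/2$. Let $z_a$ be the Gram vectors of the mixture, with $z_\top$ representing the constant. Then $1-2\rho$ is the Gram matrix of the vectors $z_\top-2z_a$, so the new covariance matrix $(1-2\rho)/4$ is positive semidefinite. The McCormick inequalities follow from $0\le\rho\le1$, and the triangle inequalities from $d=\rho/2$. These points are feasible and have values $\pm pmr/4$. The ratio is again $\Omega(\sqrt{r/\ln r})$.

Finally, take the largest $r$ with $m+r+1\le n$, so that $\sqrt{r/\ln r}=\Theta(\kappa_n)$. Pad each instance with unused variables, which copy an existing variable in the relaxed solutions. Positivity of $W$ follows from Theorems 4.2 and 4.3. ∎

## 6 Conclusions

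The two completely positive programs of [1] behave very differently under approximation. On the orthant, the DNN relaxation has a guarantee independent of dimension. On the cube, the best polynomial-time ratio is $n^{1\pm o(1)}$ unless P = NP. The hard instances use covariance bounds that force implications between variables with different means. With fixed slack, or with equal means, semidefinite relaxations reduce the exponent to $1/4$.

We have shown that $1/4$ is the exact exponent for these relaxations, but not that it is optimal among all polynomial-time methods in those two cases. The logarithmic factors in Theorems 4.1 and 4.3 and the best constant in Theorem 4.4 also remain open.
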